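# Label inconsistency of Lloyd's algorithm in overfitted k-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Amini showed that approximate $k$-means with $O(\sqrt{n\log n})$ clusters perfectly refines the labels of $n$ points drawn from separated curves, and asked whether so many clusters are needed. We show that for Lloyd's algorithm started at data points they are, in the worst case and up to logarithmic factors. For each $L\ge3$ we construct a high-dimensional mixture of two separated curves on which, once $n\ge L^2\,\mathrm{polylog}(L)$, the algorithm mixes the true clusters from *every* choice of at most $L$ initial data points, with high probability. So does Hartigan's method, if the initial points include both labels. For manifolds of dimension two or more, Lloyd's algorithm can require $n/\mathrm{polylog}(n)$ clusters. A second construction, in a dimension depending only on $\varepsilon$, shows that Lloyd's iterations can destroy a perfect refinement found by $k$-means++ seeding with at least $n^{1/2-\varepsilon}$ centers. The mixtures are finitely supported and depend on $L$ or $n$.

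## 1 Introduction

A $k$-means solution has convex cells, so it cannot in general reproduce clusters that lie along curves. With more centers than true clusters, it can still return a *perfect refinement*: a partition in which no cell contains two different labels. Zhang and Amini [14] proved that, for sub-gaussian mixtures of separated Lipschitz curves, constant-factor approximation algorithms achieve this with $L=O(\sqrt{n\log n})$ centers. For $r$-dimensional manifolds their bound is $O((n\log n)^{r/2})$, which exceeds $n$ when $r\ge2$. They leave the tightness of these bounds open, and suggest on numerical grounds that the first may be sharp [14, Appendix A].

Their argument uses only the value of the objective. A cell that contains two labels costs at least a constant, and the total cost is of order $nL^{-2/r}$. This looks wasteful, because the total is shared among $L$ cells. One might expect an actual algorithm to do much better, particularly if it starts from seeds that cover the data finely.

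We show that Lloyd's algorithm does not. Its iterations can gather the cost of very many small cells and concentrate it in one place. Our results are as follows.

- In unrestricted ambient dimension, the worst-case misclassification rate of Lloyd's algorithm is $L^{-2/r}$ up to logarithmic factors, even if the initial data points are chosen with knowledge of the labels. The number of centers needed for a perfect refinement is $\min(n^{r/2},n)$, again up to logarithmic factors.
- The iterations themselves cause the failure. On the same data, for large $L$, both the global optimum and the $k$-means++ seeding are perfect refinements with high probability.
- For $k$-means++ followed by Lloyd's algorithm on curves, exponents arbitrarily close to $1/2$ occur in bounded dimension.

## 2 Main results

### 2.1 Setup

Let $\mathcal M(r,d)$ be the following class of mixtures. The label $z_i$ is uniform on $\{1,2\}$, and $x_i=\gamma_{z_i}(U_i)$, where $U_i\in[0,1]^r$ has an arbitrary law given $z_i$. The maps $\gamma_1,\gamma_2:[0,1]^r\to\mathbb R^d$ are $1$-Lipschitz, and their images are at distance at least $1/8$. The pairs $(x_i,z_i)$, $i\in[n]$, are i.i.d. This is a subclass of the model in [14], with the Lipschitz, sub-gaussian and separation parameters held fixed. For estimated labels $\hat z_i\in[L]$, let

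$$\operatorname{Miss}(z,\hat z)=\min_{\omega:[L]\to\{1,2\}}\frac1n\sum_{i=1}^n 1\{\omega(\hat z_i)\ne z_i\}.$$

A perfect refinement is a labeling with $\operatorname{Miss}=0$. The *cost* of a clustering is the sum of squared distances from the points to their centers.

A *start* is a set of distinct data locations, called *seeds*. *Lloyd's algorithm* places a center at each seed and then alternates two steps until nothing changes. It assigns every point to its nearest center, with ties going to the smallest index. It then moves every center to the centroid of its cluster, and deletes centers with empty clusters. The output is *stable*: it is the nearest-center partition generated by its own centroids, under the same tie rule.

*Hartigan's method* begins with the nearest-seed partition and visits the points in any order. It transfers the visited point to the cluster giving the largest decrease in cost, if that decrease is positive. It stops when no point can be transferred.

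The *$k$-means++* seeding [2] draws the first seed uniformly from the data. It draws each further seed with probability proportional to its squared distance from the earlier ones. *Farthest-first* seeding [5] instead takes a point maximizing that distance. Both stop early if all locations are seeds.

The argument of [14] gives the following benchmark. Constants $c,C$ depend only on $r$ and may change between occurrences.

**Proposition 1.** *For any mixture in $\mathcal M(r,d)$ and $L\ge2$, Lloyd's algorithm and Hartigan's method satisfy $\operatorname{Miss}\le CL^{-2/r}$ when started from $L$ farthest-first seeds. They satisfy $\mathbb E\operatorname{Miss}\le CL^{-2/r}\log L$ when started from $L$ seeds of $k$-means++.*

### 2.2 Arbitrary starts

**Theorem 1.** *For each $r\ge1$ there is a constant $C$ such that, for every $L\ge3$, some mixture in $\mathcal M(r,d)$ with $d\le L\log^CL$ has the following properties.*

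*(a) If $n\ge(L+L^{2/r})\log^CL$, then with probability at least $1-1/n$, the output of Lloyd's algorithm satisfies*

$$\operatorname{Miss}(z,\hat z)\ \ge\ \frac{L^{-2/r}}{\log^CL}\tag{1}$$

*simultaneously for all starts of size at most $L$.*

*(b) If $n\ge L^{1+1/r}\log^CL$, then with probability at least $1-1/n$, the output of Hartigan's method satisfies (1) for all orders of visits and all starts of size at most $L$ that include both labels.*

Let $L_r^*(n)$ be the least $L$ with the following property: for every $d$ and every mixture in $\mathcal M(r,d)$, with probability at least $1/2$, some start of size at most $L$ leads Lloyd's algorithm to a perfect refinement.

**Corollary 1.** *For all large $n$,*

$$\frac{\sqrt n}{\log^Cn}\le L_1^*(n)\le C\sqrt n,\qquad\qquad \frac{n}{\log^Cn}\le L_r^*(n)\le n\quad(r\ge2).$$

The next result shows that neither the objective nor the seeding is at fault.

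**Proposition 2.** *Let $L$ be sufficiently large. The event in Theorem 1(a) can be chosen so that, on it, every globally optimal solution with $L$ centers is a perfect refinement, and the nearest-seed partition of $k$-means++ with $L$ seeds is a perfect refinement with conditional probability at least $1-1/L$.*

### 2.3 Bounded dimension

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there is a dimension $d$, at most polynomial in $1/\varepsilon$, with the following property. For all large $n$ there are a mixture in $\mathcal M(1,d)$ and a number $L_n\ge n^{1/2-\varepsilon}$ such that, with probability tending to one:*

*(a) the nearest-seed partition of $k$-means++ with $L_n$ seeds is a perfect refinement;*

*(b) the output of Lloyd's algorithm from these seeds is not.*

By Proposition 1 and Markov's inequality, the same algorithm succeeds with probability tending to one whenever $L_n/\sqrt{n\log n}\to\infty$.

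## 3 Discussion

Theorem 1(a) covers every seeding rule that selects distinct data locations, with any number of restarts. In particular, consider the procedure that runs Lloyd's algorithm from all starts of size at most $L$ and keeps the cheapest output. Its cost is nonincreasing in $L$. It is also at most twice the optimum, since replacing each optimal center by the best point of its cluster at most doubles the cost. This procedure still satisfies (1). So constant-factor approximation and monotonicity in $L$ cannot yield a smaller exponent than that of [14] for curves. They cannot yield any bound $n^{1-\varepsilon}$ when $r\ge2$.

Within $\mathcal M(r,d)$, the example has to depend on $L$. The support of a fixed mixture is covered by finitely many balls of radius $1/100$, each of positive probability. For large $n$, a data point at distance at least $1/16$ from all centers therefore forces a cost of order $n$. Farthest-first seeding with a large constant $L$ rules this out.

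Our logarithmic exponents are large, and we do not determine the correct ones. The proof of Theorem 1 relies on the mixture having atoms. The results concern the squared Euclidean objective. They do not explain the particular circle-torus experiment of [14], and we have not analyzed the quick-transfer shortcuts in the Hartigan–Wong code used there.

## 4 Connection to earlier work

We know of no earlier lower bound matching the exponent in [14]. Extra centers are known to help other procedures find refinements of well-separated clusters [1]. For mixtures concentrated around separated means, Lloyd's algorithm improves a good initial labeling [8], and local minima of the objective have a rigid structure [10]. For data on manifolds, [4] and [11] control the value of the objective through quantization theory.

Lederman et al. [7] show that, under strong high-dimensional noise, Lloyd's algorithm stays at its initial partition while Hartigan's method recovers the labels. In our example the initial partition can be perfect, and both methods leave it. We do use the effect behind their result: in high dimension, a point can hold on to a center that is useless to all other points.

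Three other ideas are borrowed. The identity $\mathbb E[Y\mid Y>y]=2y$ for the Pareto law of index two underlies the examples of Blanchard, Jaffe and Zhivotovskiy [3], and our "tail" is a discrete, slightly lighter version of that law. Pinning a center with a very heavy point is common in running-time lower bounds such as [13]. The continuous-time description of $k$-means++ follows Makarychev, Reddy and Shan [9].

## 5 Proof of Theorem 1

The first true cluster consists of a long, light tail attached to a short segment. The mass of the segment sits on many orthogonal spokes. Almost every seed placed on a spoke stays there and serves no other location, so only a few centers can move. The segment is heavy enough to draw these few away from the tail. The end of the tail is then closer to the second true cluster than to its own.

### 5.1 Stable partitions with few clusters

Let $s$ be an integer larger than a sufficiently large constant $s_0$, and put

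$$\rho=1+\tfrac1s,\qquad\theta=1-\tfrac2s,\qquad N=s^2,\qquad X=\rho^N,$$

$$Q=s^5,\qquad h=s^6,\qquad\beta=s^8,\qquad\eta=s^{-11},\qquad M=\lfloor(X/s^{14})^r\rfloor.$$

Since $X\asymp e^s$, any fixed positive power of $X$ or $M$ exceeds any fixed power of $s$. We use this without comment. From $\theta\rho^2=1-3s^{-2}-2s^{-3}$ and geometric summation,

$$e^{-4}\rho^{-2j}\le\theta^j\le\rho^{-2j}\quad(0\le j\le N),\qquad\sum_{j\ge0}\theta^j=\frac s2,\qquad\sum_{j\ge0}(\rho\theta)^j\le s.\tag{2}$$

A *site* is a location with a positive weight. Let $e_1,e_2$ be orthonormal, and call the $e_1$-coordinate of a point its *abscissa*. For $f=(t,i)\in\{-Q,\dots,-1\}\times[M]$, write $t_f=t$. Let $u_f$ be unit vectors orthogonal to $e_1,e_2$, with

$$|\langle u_f,u_{f'}\rangle|\le s^{-20}\qquad(f\ne f').\tag{3}$$

We use three geometric objects:

- the *anchor* $g=-\frac12e_1+he_2$;
- the *tail* $y_j=\rho^je_1$, $0\le j\le N$, whose last point $y_N=Xe_1$ is the *tip*;
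- the *spokes* $\{t_fe_1+\lambda u_f:\beta/2\le\lambda\le2\beta\}$, one for each $f$.

For a cluster $A$, let $\xi_A$ be its centroid and $a_A$ the abscissa of $\xi_A$. Call $A$ *heavy* if its weight is at least $M^{-1/4}$, and *light* otherwise. We write $(1\pm\eta)w$ for a number between $(1-\eta)w$ and $(1+\eta)w$.

**Definition 1.** A stable partition of a finite set of sites is *sparse* if the following hold.

1. The sites are the anchor, with weight at least $1$; the tail sites $y_j$, with weights $(1\pm\eta)\theta^j$; and sites on the spokes, with total weight at most $M^{-3/4}$ on each spoke.
2. There are at most $2N$ clusters.
3. The cluster containing $g$ has its centroid within $1/4$ of $g$.

**Lemma 1.** *In a sparse partition, let $A$ be a heavy cluster not containing $g$. Then $\|\xi_A-a_Ae_1\|^2\le6s^{-4}$, and every point $y=t_fe_1+\lambda u_f$ of a spoke satisfies*

$$\big|\,\|y-\xi_A\|^2-\lambda^2-(t_f-a_A)^2\,\big|\le\tfrac12.$$

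**Lemma 2.** *In a sparse partition, let $m_t$ be the total weight of the spoke sites that have abscissa $t$ and lie in heavy clusters. If $m_t=(1\pm s^{-10})s^7$ for all $t\in\{-Q,\dots,-1\}$, then the tip is at distance at least $X$ from the centroid of its cluster.*

### 5.2 The mixture

Take the $u_f$ orthonormal, so that $d=QM+2$. On spoke $f=(t,i)$ place one site, called a *leaf*, at

$$p_f=t_fe_1+\lambda_fu_f,\qquad\lambda_f^2=\beta^2+2Q^2|t|+i/M.$$

The $\lambda_f$ are distinct and lie in $[\beta,2\beta]$. The first true cluster consists of the leaves, with weight $s^7/M$ each; the tail, with weights $\theta^j$; and the anchor, with weight $s^{24}$. Its total weight $W$ lies in $[s^{24},2s^{24}]$. The second true cluster is the single site $y^*=\frac32Xe_1$, with weight $W$. Sites are sampled in proportion to their weights.

After scaling by $1/(4X)$, this mixture belongs to $\mathcal M(r,d)$. To see this, assign to the anchor and the leaves distinct parameters in $5\beta\mathbb Z^r\cap[0,X]^r$. This grid has at least $(X/(5\beta))^r\ge QM+1$ points. Assign to $y_j$ the parameter $(3X+\rho^j,0,\dots,0)$. The map from parameters to sites is $1$-Lipschitz, because the anchor and leaves are within $5\beta$ of each other and within $2X$ of every tail site.

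By Kirszbraun's theorem [6], a $1$-Lipschitz map from a subset of a Euclidean space to another Euclidean space has a $1$-Lipschitz extension to the whole space. Extend our map to $[0,4X]^r$, and compose it with the projection onto the convex hull of the first true cluster. The image is at distance at least $X/2$ from $y^*$. Scaling the domain and range gives $\gamma_1$, and we take $\gamma_2$ constant. The algorithms commute with scaling, so we keep the unscaled coordinates.

Choose the least $s\ge s_0$ with $M\ge s^{11}L$. Then

$$s\le C\log L,\qquad M\le L\log^CL,\qquad X\le L^{1/r}\log^CL.\tag{4}$$

The *empirical weight* of a site is its sample frequency times the total weight. Let $\mathcal E$ be the event that every empirical weight is $(1\pm\eta)$ times the nominal weight. If $\pi_*$ is the least probability of a site, Chernoff's bound gives

$$\mathbb P(\mathcal E^c)\le2\cdot\#\{\text{sites}\}\cdot\exp(-\eta^2n\pi_*/3).\tag{5}$$

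Here $\pi_*\ge cs^{-24}\min(X^{-2},M^{-1})$. By (4), $\mathbb P(\mathcal E^c)\le1/n$ under either sample-size condition of the theorem. From now on we work on $\mathcal E$, with the empirical weights $w_y$.

By (2), the sum of $w_y\|y-g\|$ over the first true cluster is at most $4s^{20}$. The leaves and tail together weigh at most $2s^{12}$. Two consequences follow.

- **(P1)** A cluster containing at least a fraction $1/(2N)$ of the data points at $g$, and none at $y^*$, has its centroid within $1/4$ of $g$.
- **(P2)** A cluster containing all data points at $y^*$ has its centroid within $0.8X$ of $y^*$. If it contains no data point at $g$, its centroid is within $X/10$ of $y^*$.

**Lemma 3.** *(a) If $\|\xi-g\|\le1/4$, then $\|y-\xi\|^2\le(1-\frac1{8X})\|y-p_f\|^2$ for every $f$ and every site $y\ne p_f$.*

*(b) If $\lambda_f<\lambda_{f'}$, then every site $y\ne p_{f'}$ is strictly closer to $p_f$ than to $p_{f'}$.*

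### 5.3 Lloyd's algorithm

Call a leaf *isolated* if the data points at that leaf form a cluster by themselves. We first show that

$$\text{all but at most }2N\text{ of the final clusters are isolated leaves.}\tag{6}$$

Suppose that the start contains $\ell$ leaves. It contains at most $N+3$ other sites, so (6) is immediate if $\ell\le2$. Let $\ell\ge3$. By Lemma 3(b), each assignment step isolates all but at most one of the leaves that carry a center. Hence at least $\ell-2$ leaves are isolated after the second assignment.

At the second assignment, some center is at a leaf, and so within $3\beta$ of $g$. By (P2), some center is within $0.8X$ of $y^*$. Since $\|g-y^*\|\ge1.5X$, the sites $g$ and $y^*$ go to different clusters. By (P1), (P2) and induction, they remain in different clusters, and at every later assignment some center is within $1/4$ of $g$. Lemma 3(a) now shows that isolated leaves stay isolated. At most $N+5$ other clusters remain, which proves (6).

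We next deduce (1) for any stable partition into at most $L$ clusters that satisfies (6). Suppose that $y^*$ forms a cluster by itself. Remove this cluster and all isolated leaves. By (P1), what remains is a sparse partition. At most $L\le s^{-11}M$ leaves were removed, and the light clusters weigh at most $2NM^{-1/4}$ in total. Thus $m_t=(1\pm s^{-10})s^7$ for every $t$. By Lemma 2, the tip is at distance at least $X$ from its centroid. It is at distance $X/2$ from the centroid $y^*$, which contradicts stability.

The cluster of $y^*$ therefore contains another site. If it does not contain $g$, then by (P1) and (P2) it contains no leaf either. So it contains the anchor or a tail site, and

$$\operatorname{Miss}(z,\hat z)\ge\frac{(1-\eta)\theta^N}{2W}\ge cs^{-24}X^{-2}.$$

Together with (4), this proves part (a).

### 5.4 Hartigan's method

Define the *price* of a cluster $A$ for a data point $y$ to be $\frac{|A|}{|A|+1}\|y-\xi_A\|^2$ if the point is outside $A$. If it is in $A$, the price is $\frac{|A|}{|A|-1}\|y-\xi_A\|^2$, or zero when $|A|=1$. Here $|A|$ counts data points. A transfer changes the cost by the new price minus the old one, so points move only to clusters of least price [12].

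By (4) and the condition in (b), each leaf carries at least $20X$ data points, and the anchor carries at least $40NX$. Initially, all seeded leaves but at most one are isolated, by Lemma 3(b). Since the start includes both labels, $g$ and $y^*$ are initially in different clusters. We claim that two properties persist:

- the initially isolated leaves remain isolated;
- all points at $y^*$ lie in one cluster, which has no point at $g$.

While they hold, at most $N+4$ clusters are not isolated leaves. By (P1), one of them, $A$, has $|A|\ge20X$ and $\|\xi_A-g\|\le1/4$. For a point $y\ne p_f$, Lemma 3(a) bounds the price of $A$ by

$$\left(1-\tfrac1{20X}\right)^{-1}\left(1-\tfrac1{8X}\right)\|y-p_f\|^2<\left(1-\tfrac1{20X}\right)\|y-p_f\|^2.$$

The right side is at most the price of an isolated leaf $p_f$. So no point enters an isolated leaf. No point leaves one, since its current price is zero.

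A point at $y^*$ pays at most $2(X/10)^2$ in its own cluster and at least $\frac12(X/2)^2$ in any other. A point at $g$ pays at most $1/8$ in $A$ and at least $X^2/2$ in the cluster of $y^*$. This proves the claim, and with it (6).

At termination, a point different from its own centroid is strictly closer to that centroid than to any other. Hence clusters with a common centroid consist only of copies of one site. Merge such clusters. This preserves (6) and the misclassification rate, and gives a stable partition. The argument in Section 5.3 yields (1). ∎

## 6 Proof of Theorem 2

We now keep $s$ fixed and iterate the construction. The tips released at one scale serve as the spoke sites at the next.

### 6.1 The mixture

Let $r=1$ and $d=5s^{41}+2$. By Hoeffding's inequality and a union bound, normalized random sign vectors in $\mathbb R^{d-2}$ satisfy (3) with positive probability. Fix such vectors $u_f$, and put

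$$\sigma=\frac{2\beta}{\rho^N+\rho^{N-1}},\qquad\Delta=\frac{\beta}{2s+1}.$$

Then $\sigma\rho^N=\beta+\Delta$, $\ \sigma\rho^{N-1}=\beta-\Delta$, $\ \Delta>h$, and $3\beta\sigma\le1/20$. For each $f$, choose a similarity $\phi_f$ of $\mathbb R^d$, of ratio $\sigma$, such that

$$\phi_f(xe_1)=t_fe_1+(2\beta-\sigma x)u_f\qquad(x\in\mathbb R).$$

Let $B_0$ be one site of weight $1$ at $Xe_1$, regarded as its own tip. Suppose that $B_{k-1}$ has total weight $W_{k-1}$ and tip weight $\tau_{k-1}$. Then $B_k$ consists of:

- the $QM$ *branches* $\phi_f(B_{k-1})$, with unchanged weights;
- the anchor $g$, with weight $s^9QMW_{k-1}$;
- the tail sites $y_j$, with weights $\nu_k\theta^j$, where $\nu_k=M\tau_{k-1}/s^7$.

The true clusters are $B_k$ and the site $y^*=\frac32Xe_1$, which has weight $W_k$.

By induction, $B_k$ and the origin lie on a connected finite union of segments of total length at most $2X$. Indeed, take the segment $[-Qe_1,Xe_1]$, join $g$ and each $\phi_f(0)$ to it, and add the images under the $\phi_f$ of the previous union. The length is at most

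$$X+Q+h+QM(2\beta+2X\sigma)\le2X.$$

Traversing every segment twice gives a path of length at most $4X$, on which the abscissa is at most $X$. After scaling by $1/(4X)$, the mixture therefore lies in $\mathcal M(1,d)$.

We have $W_k\le2s^{14}MW_{k-1}$ and $\tau_k=M\theta^Ns^{-7}\tau_{k-1}<\tau_{k-1}$. So the least probability of a site is $\tau_k/(2W_k)\ge(X^2s^{22})^{-k}$. Given $n$, let $k$ be the largest integer with $(X^2s^{23})^k\le n$, and set

$$H=(QM)^k,\qquad L_n=\lfloor HM^{-1/2}\rfloor.$$

There are at most $2H$ sites, and $n\pi_*\ge s^k$. By (5), the event $\mathcal E$ has probability tending to one, and we work on it. Moreover,

$$\frac{\log L_n}{\log n}\to\frac{\log(QM)}{\log(X^2s^{23})}=\frac12-O\Big(\frac{\log s}{s}\Big).$$

A choice of $s=O(\varepsilon^{-2})$ gives $L_n\ge n^{1/2-\varepsilon}$ for large $n$.

### 6.2 Good blocks

A *block* is $B_k$ or, recursively, a branch of a block. A copy of $B_j$ has *level* $j$, and its *own coordinates* are those of $B_j$. The $H$ blocks of level $0$ are called leaves.

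The *region* of a block is the set of points within $3\beta$ of $[0,Xe_1]$, in its own coordinates. It is convex. The region of branch $f$ lies within $1/20$ of the segment

$$I_f=\{t_fe_1+\lambda u_f:\beta-\Delta\le\lambda\le2\beta\},$$

and hence within $3\beta$ of the origin. Thus the region of a block contains the block and the regions of all its branches.

A block of positive level is *anchored* if its anchor, and the anchors of all blocks containing it, are seeds.

**Lemma 4.** *Suppose that $y^*$ and the anchor of $B_k$ are seeds. At every assignment step of Lloyd's algorithm:*

*(a) Some center is within $X/10$ of $y^*$. Every anchored block has a center within $1/4$ of its anchor, in its own coordinates.*

*(b) If $B$ is $B_k$ or a branch of an anchored block, then a center in the region of $B$ receives only sites of $B$. In particular, it stays in that region until it is deleted.*

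Call a leaf *good* if it is not a seed. Call a block of positive level *good* if its anchor is a seed, the anchors of all its branches are seeds (when the level is at least $2$), and at most $M^{7/8}$ of its branches are not good.

**Lemma 5.** *If $y^*$ is a seed and $B_k$ is good, the output of Lloyd's algorithm is not a perfect refinement.*

**Lemma 6.** *Run $k$-means++ with $L_n$ seeds. With probability tending to one, uniformly on $\mathcal E$, the block $B_k$ is good, and $y^*$ and all tail sites of $B_k$ are seeds.*

On the event in Lemma 6, each site of $B_k$ is a seed or is within $4\beta$ of the seed $g$. None is assigned to the seed $y^*$, which proves (a). Lemma 5 gives (b). ∎

## 7 Remaining proofs

*Proof of Proposition 1.* Label each center by the nearer of the images of $\gamma_1$ and $\gamma_2$. A misclassified point is then at distance at least $1/16$ from its center. So a clustering of cost $\Phi$ has $\operatorname{Miss}\le256\,\Phi/n$.

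The two images can be covered by $L$ balls of radius $CL^{-1/r}$. Farthest-first seeding attains at most twice the optimal covering radius [5]. The expected cost of $k$-means++ seeding is at most $8(\log L+2)$ times the optimal cost [2]. Neither Lloyd's algorithm nor Hartigan's method increases the cost. ∎

*Proof of Corollary 1.* Seeding every data location gives $L_r^*(n)\le n$. For $r=1$ and $L\ge C\sqrt n$, Proposition 1 gives $\operatorname{Miss}<1/n$, and so $\operatorname{Miss}=0$. For the lower bounds, apply Theorem 1(a) with $L=\lfloor\min(n^{r/2},n)/\log^{C'}n\rfloor$ and $C'$ large. ∎

*Proof of Proposition 2.* We work on the event $\mathcal E$ of Section 5.2. Call the $N+3$ sites that are not leaves *main* sites. By (4), we may assume $L\ge s^{40}$.

Consider an optimal set $S$ of $L$ centers, and assign each site to one nearest center. Placing centers at all main sites costs at most $18s^{28}$ in weighted units. Hence $\operatorname{dist}(g,S)\le\beta$, and every leaf is within $4\beta$ of the center serving $g$.

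Some center serves no main site and has weight at most $2s^{12}/(L-N-3)$. Move it to a main site $y$. The leaves pay at most $Cs^{28}/L$ more, while $y$ saves $w_y\operatorname{dist}(y,S)^2\ge cX^{-2}\operatorname{dist}(y,S)^2$. By optimality, $\operatorname{dist}(y,S)<X/4$. Thus every site is at distance less than $X/4$ from $S$, and no center serves both labels.

Now let $S$ be a nonempty set of seeds. The site $y_j$ is at distance at least $\rho^j/(s+1)$ from all other sites. By (2), it follows that $w_y\operatorname{dist}(y,S)^2\ge cs^{-2}$ for every unseeded tail site $y$, and the same bound is clear for $g$ and $y^*$. The corresponding sum over the leaves is at most

$$2s^{12}\big(\operatorname{dist}(g,S)+3\beta\big)^2\le w_g\operatorname{dist}(g,S)^2+36s^{28}.$$

So, while an unseeded main site remains, each draw selects one with probability at least $cs^{-30}$. Dividing the draws into $N+3$ groups, we see that all main sites are selected except with probability $(N+3)\exp(-cL/s^{32})\le1/L$. When they are, no site of the first true cluster is assigned to $y^*$. ∎

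## 8 Proofs of the lemmas

*Proof of Lemma 1.* Write $\xi_A=a_Ae_1+v$. Then $v=\sum_f\alpha_fu_f$, where $0\le\alpha_f\le2\beta M^{-1/2}$ and $\sum_f\alpha_f\le2\beta$. By (3),

$$|\langle v,u_f\rangle|\le2\beta(M^{-1/2}+s^{-20})\le3s^{-12}$$

for every $f$. Hence $\|v\|^2$ and $|\lambda\langle v,u_f\rangle|$ are both at most $6s^{-4}$. Expanding $\|y-\xi_A\|^2$ gives the claim. ∎

*Proof of Lemma 2.* Let $\mathcal H$ be the family of heavy clusters not containing $g$.

**Step 1: no $A\in\mathcal H$ has $|a_A|\le3$.** Suppose that one does, and set $D(t)=\min_{A\in\mathcal H}(t-a_A)^2$. Then $D(-1)\le16$, and $D(t)\le(Q+3)^2$ on $[-Q,-1]$.

A spoke site $t_fe_1+\lambda u_f$ has squared distance at least $\lambda^2+h^2-2\beta$ from the centroid of the anchor's cluster. By Lemma 1, some centroid from $\mathcal H$ is closer. So all sites counted in $m_t$ lie in clusters of $\mathcal H$.

If a spoke site of abscissa $t$ lies in $A\in\mathcal H$, then stability and Lemma 1 give $(t-a_A)^2\le D(t)+1$. Since $D(t-1)\le(t-1-a_A)^2$, we obtain

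$$2(t-a_A)\le D(t)-D(t-1)+2.\tag{7}$$

Fix an integer $t_0\in[-Q,-1]$. By the definition of a centroid,

$$\sum_{A\in\mathcal H:\ a_A>t_0}\ \sum_{y\in A}w_y\big(\langle y,e_1\rangle-a_A\big)=0.$$

The tail sites contribute at most $(1+\eta)\sum_j\theta^j(\rho^j+Q)\le s^7$. The spoke sites with abscissa $t\le t_0$ contribute negative terms, which we drop. The spoke sites with $t>t_0$ that lie in a cluster $A\in\mathcal H$ with $a_A\le t_0$ are absent from the sum. Their terms would be positive, and we add them. By (7),

$$0\le2s^7+\sum_{t=t_0+1}^{-1}m_t\big(D(t)-D(t-1)+2\big).$$

Each bracket is at most $3Q$ in absolute value. Replacing every $m_t$ by $s^7$ therefore changes the sum by at most $3Q^2s^{-3}=3s^7$. The sum then telescopes, and

$$D(t_0)\le D(-1)+2Q+5\le4Q.$$

Thus each of the $Q$ integers in $[-Q,-1]$ is within $2\sqrt Q$ of one of at most $2N$ numbers $a_A$. This gives $Q\le2N(4\sqrt Q+1)$, which is false for $Q=s^5$ and $N=s^2$.

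**Step 2: every tail site lies in a cluster with $a_A\le0$.** This implies the lemma. Suppose otherwise, and let $y_j$ be the first tail site whose cluster $A$ has $a_A>0$. Then $g\notin A$.

Nearest-center cells are convex, so the tail sites in $A$ are consecutive, beginning at $y_j$. All other sites in $A$ have negative abscissa. Hence

$$a_A\le\frac{1+\eta}{1-\eta}\cdot\frac{\sum_{i\ge j}(\rho\theta)^i}{\sum_{i\ge j}\theta^i}=\frac{1+\eta}{1-\eta}\cdot\frac{2(s+1)}{s+2}\,\rho^{j-1}\le\Big(2-\frac1s\Big)\rho^{j-1},\tag{8}$$

where the sums run to infinity.

Suppose first that $A$ is heavy or has no spoke site. In either case $\|\xi_A-a_Ae_1\|^2\le6s^{-4}$. If $j=0$, then $A$ is heavy and $0<a_A\le2$, contrary to Step 1. So $j\ge1$. Also $a_A\ge1$, by Step 1 if $A$ is heavy, and directly if it has no spoke site. With $x=\rho^{j-1}$, (8) gives

$$\|y_{j-1}-\xi_A\|^2\le x^2-a_A(2x-a_A)+6s^{-4}\le x^2-s^{-1}+6s^{-4}<x^2.$$

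By the choice of $j$, the site $y_{j-1}$ is at distance at least $x$ from its own centroid. This contradicts stability.

Suppose next that $A$ is light and has a spoke site. That site is no farther from $\xi_A$ than from the centroid of the anchor's cluster, so $\|\xi_A\|\le5\beta$. Choose $i$ with $x=\rho^i\in[s^{17},2s^{17}]$. By (2), each of $y_0,\dots,y_i$ weighs more than $M^{-1/4}$. They all lie in heavy clusters, so $i<j$.

The centroid of the cluster of $y_i$ thus has abscissa at most $0$. By Step 1 and Definition 1, that abscissa is at most $-1/4$. The squared distance from $y_i$ to this centroid is at least

$$x^2+x/2>x^2+25\beta^2\ge\|y_i-\xi_A\|^2.$$

This again contradicts stability. ∎

*Proof of Lemma 3.* (a) The case $y=g$ is clear. If $y=xe_1$ with $1\le x\le\frac32X$, then

$$\|y-p_f\|^2-\|y-\xi\|^2\ge(x+1)^2+\beta^2-(x+\tfrac34)^2-(h+1)^2\ge\tfrac12(x+\beta^2),$$

while $\|y-p_f\|^2\le2x^2+5\beta^2\le4X(x+\beta^2)$.

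If $y=p_{f'}$, then $\lambda_{f'}^2+\beta^2\le\|y-p_f\|^2\le9\beta^2$. On the other hand, $\|y-\xi\|^2\le(\lambda_{f'}+2h)^2\le\lambda_{f'}^2+\beta^2/2$. Both cases give the stated inequality.

(b) We may assume $y\ne p_f$. If $y$ has abscissa $x$, then

$$\|y-p_{f'}\|^2-\|y-p_f\|^2=\big[\lambda_{f'}^2-\lambda_f^2\big]+\big[(x-t_{f'})^2-(x-t_f)^2\big].$$

This is positive if $t_f=t_{f'}$. Otherwise $t_{f'}<t_f$, and the first bracket is at least $2Q^2-1$. The second is nonnegative for $x\ge t_f$, and at least $-Q^2$ for $-Q\le x<t_f$. ∎

*Proof of Lemma 4.* In the coordinates of any block of positive level, we have the following fact.

**(G)** If $\xi$ is within $1/4$ of $I_f$ and $\xi_0$ is within $1/4$ of $g$, then every site $y$ of the block outside branch $f$ is strictly closer to $\xi_0$ than to $\xi$.

This is clear for $y=g$. For a tail site $y=xe_1$,

$$\|y-\xi\|^2\ge(x+\tfrac34)^2+0.8\beta^2>(x+\tfrac34)^2+(h+1)^2\ge\|y-\xi_0\|^2.$$

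A site $y$ of another branch $f'$ is within $Q+1$ of some $\lambda'u_{f'}$, and $\xi$ is within $Q+1$ of some $\lambda u_f$, with $\lambda,\lambda'\in[\beta-\Delta,2\beta]$. By (3), $\|\lambda'u_{f'}-\lambda u_f\|\ge\lambda'+\beta/10$. Since $\|y-\xi_0\|\le\lambda'+2h$, (G) follows.

Part (a) holds initially. Suppose that it holds at some step. Then (b) holds for $B_k$, whose region is at distance at least $X/2-3\beta>X/10$ from $y^*$. It passes from an anchored block to each of its branches, by (G) and the nesting of the regions. So (b) holds at this step.

The anchor of an anchored block of level $j$ is assigned to a center in the region of that block. Its cluster therefore lies in the block. In the block's coordinates, the sum of $w_y\|y-g\|$ over the block is at most $5\beta QMW_{j-1}$. Dividing by the weight of the anchor shows that the new centroid is within $6/s\le1/4$ of $g$.

Finally, the cluster of $y^*$ does not contain the anchor of $B_k$. The other sites of $B_k$ weigh at most $2s^{-9}W_k$ in total, so its centroid is within $X/10$ of $y^*$. Thus (a) holds at the next step. ∎

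*Proof of Lemma 5.* Call a block *closed* if it is a union of final clusters. Call it *invaded* if it contains a final cluster whose center was seeded outside the block. We prove the following claim by induction on the level.

*If a block $B$ is good and not invaded, and the anchors of all larger blocks containing it are seeds, then $B$ is not closed.*

The claim implies the lemma. By Lemma 4(b), the site $y^*$ is always assigned to the center seeded there, so $B_k$ is not invaded. A perfect refinement would make $B_k$ closed.

At level $0$, a closed leaf that is not a seed is invaded, so the claim holds. Let $B$ have level $j\ge1$, and suppose that it is closed. Use its own coordinates, and divide all weights by $\nu_j$. Its tail then has weights $(1\pm\eta)\theta^i$, and the tip of each branch has weight $(1\pm\eta)s^7/M$. Call a final cluster in $B$ *shared* if it is not contained in a single branch. We will apply Lemma 2 to the shared clusters.

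**Step 1: there are few shared clusters.** Since $B$ is not invaded, all its clusters have centers seeded in $B$. By Lemma 4(b), a center seeded in a branch has its cluster in that branch. At most $N+2$ centers were seeded at the anchor or on the tail of $B$. So there are at most $N+2$ shared clusters, and at most $N+2$ invaded branches. By induction, all but at most $M^{7/8}+N+2$ branches are not closed, and therefore meet a shared cluster.

**Step 2: the shared clusters form a sparse partition.** They form a stable partition of their union, which includes the anchor and tail of $B$. Lemma 4(a) gives the condition on the anchor's centroid. It remains to check the condition on the spokes, which is immediate for $j=1$.

For $j\ge2$, every branch is anchored. Hence some center $\xi_f$ is within $1/20$ of $b_f=\phi_f(0)$. A site within $1/20$ of $b_f$ then has its own center within $3/20$ of $b_f$. By (G), its cluster is not shared.

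All other sites of branch $f$ are tail sites $\phi_f(y_i)$ with $\sigma\rho^i>1/20$, and so $\rho^{N-i}\le40\beta$. They lie on spoke $f$. By (2), their total weight is at most $CN\beta^2s^7/M\le M^{-3/4}$.

**Step 3: $m_t=(1\pm s^{-10})s^7$.** Let $y=t_fe_1+\lambda u_f$ be a tail site of branch $f$ other than its tip. Then $\lambda\ge\beta+\Delta$, so $\|y-\xi_f\|\le\beta-\Delta+1$. By Lemma 1 and Definition 1, the centroid of every heavy shared cluster is at distance at least $\lambda-1$ from $y$. Hence the only branch sites in heavy shared clusters are the tips of the branches.

Every branch site in a shared cluster weighs at least $s^7/(2M)$. So a light shared cluster meets at most $M^{3/4}$ branches. By Step 1, all but at most

$$M^{7/8}+(N+2)(1+M^{3/4})\le s^{-11}M$$

branches have their tips in heavy shared clusters. This gives the required estimate for every $m_t$.

By Lemma 2, the tip of $B$ is at distance at least $X$ from its center. If $B=B_k$, Lemma 4(a) provides a center within $0.6X$ of the tip, a contradiction. Otherwise, pass to the coordinates of the block of which $B$ is a branch. There the tip is at distance at least $\sigma X=\beta+\Delta$ from its center. It is within $\beta-\Delta+2h<\beta+\Delta$ of the center near that block's anchor. This is again a contradiction. ∎

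*Proof of Lemma 6.* Measure lengths in the units of the level-$1$ blocks. Give each site $y$ an independent standard exponential variable $E_y$. Let $y$ accumulate hazard at rate $w_y\operatorname{dist}(y,S)^2$, where $S$ is the current set of seeds and $\operatorname{dist}(y,\emptyset)=1$. The site becomes a seed when its hazard reaches $E_y$. By memorylessness, the order of the seeds has the $k$-means++ law. Put $T_1=M^{-3/4}$ and $T_2=M^{-1/4}$.

By (G) and nesting, the region of a block contains no site from outside that block. It follows that every anchor, every leaf, and $y^*$ are at distance at least $1$ from all other sites.

An anchor of level $j$ weighs at least $M^j$. Call it *early* if its exponential variable is at most $M^{j-3/4}$. An early anchor is a seed by time $T_1$. Until they are seeded, $y^*$ has rate at least $M^k$, and each tail site of $B_k$ has rate at least $c\nu_ks^{-2}\sigma^{-2(k-1)}$. The latter tends to infinity with $k$, because $M\theta^N/(s^7\sigma^2)>1$. So these $N+2$ sites are all seeds by time $T_1$, with probability tending to one.

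Let $p$ be a leaf and $g$ the anchor of its level-$1$ block. Before $g$ is a seed,

$$\operatorname{dist}(p,S)\le\operatorname{dist}(g,S)+2\beta\le3\beta\operatorname{dist}(g,S),$$

and $w_p\le w_g/M$. Afterwards, the rate of $p$ is at most $9\beta^2$. Hence $p$ can be a seed at time $T$ only if

$$E_p\le9\beta^2(E_g/M+T).\tag{9}$$

At $T=T_1$, (9) has probability at most $18\beta^2M^{-3/4}$. At most $H/M$ sites are not leaves. In the other direction, every leaf with $E_p\le T_2/2$ is a seed by time $T_2$. These conditions involve independent variables for different level-$1$ blocks. By the law of large numbers, the $L_n$-th seed therefore arrives between $T_1$ and $T_2$ with probability tending to one.

Call a leaf *lucky* if $E_p>M^{-1/5}$. Call a block of positive level *lucky* if its anchor and the anchors of its branches, if any, are early, and at most $M^{7/8}$ of its branches are unlucky. By (9), a lucky leaf whose level-$1$ anchor is early is not a seed at time $T_2$. So, if the last seed arrives between $T_1$ and $T_2$, every lucky block of positive level is good.

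Let $q_j$ be the probability that a block of level $j$ is unlucky, and let $b=\lceil M^{7/8}\rceil$. Disjoint blocks are lucky independently. Therefore $q_0\le M^{-1/5}$ and

$$q_j\le\kappa_j+\big(eQMq_{j-1}/b\big)^b,$$

where $\kappa_1=\exp(-M^{1/4})$ and $\kappa_j=(QM+1)\exp(-M^{j-7/4})$ for $j\ge2$.

If $q_{j-1}\le M^{-1/5}$, then $eQM^{1/8}q_{j-1}\le q_{j-1}^{1/4}$, and so $q_j\le\kappa_j+q_{j-1}/2$. Since $\kappa_j\le M^{-1/5}/2$, this recursion holds for every $j$. Since $\kappa_j\to0$, it gives $q_k\to0$. ∎
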